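# Monotonic Data-Parallel Evaluation of Pair Connectivity Needs Nearly Linear Load or Nearly Quadratic Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

The CALM principle links monotonic queries with coordination-free execution. Interlandi and Tanca carried it over to synchronous data-parallel systems, where they evaluate connected Datalog queries by monotonic networks of hashing transducers. They left the efficiency of such networks open.

We show that their result cannot be strengthened to a guarantee of load balance. Our example is a connected Datalog query that asks whether some listed pair of vertices is joined in an undirected graph. Consider any bounded-error protocol in which each input fact is placed independently of the rest of the input, and each node's messages depend monotonically on its input and on what it has received. For every ε > 0, on inputs of at most m facts, either some node must hold or receive Ω(m/log² m) facts and messages, or the total over all nodes must exceed m^{2−ε}. The bound allows any number of rounds, arbitrary routing and encodings, unlimited local computation, and monotonic aggregates.

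On p ≤ m^{1−ε} nodes, monotonic evaluation therefore improves on a single machine by a factor of at most O(log² m). Without monotonicity, load O((m/p) log m) is achievable, and for p ≤ √m one non-monotonic round suffices.

## 1 Introduction

A data-parallel system spreads a database over many nodes, which alternate local computation with communication. A node that applies negation to incoming data must first learn that no more data will arrive. A monotonic program has no such need, so its operators can be pipelined. This observation underlies the *CALM principle* (Hellerstein 2010; Ameloot et al. 2013).

Interlandi and Tanca (2018) study the principle in bulk synchronous (*bsp*) systems. They identify the knowledge that a relation is complete as a form of coordination, called *snapshot coordination*. For connected Datalog queries they construct monotonic specifications that use neither snapshots nor broadcasting (their Proposition 3 and Theorem 1). In their Section 7 they leave for future work an analysis of efficiency, in the style of the load-balancing results of Koutris and Suciu (2011).

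One might hope that whenever a connected Datalog query parallelizes well, it also does so monotonically. We show that this fails almost as badly as possible. There is a five-rule query that ordinary parallel algorithms solve with nearly perfect load balance. Every monotonic plan for it either sends nearly an input's worth of data to one node, or communicates a nearly quadratic amount.

The main difficulty is that a node can do far more than a gate of a circuit. It may combine almost m messages in an arbitrary way, over arbitrarily many rounds. We adapt Razborov's approximation method to this setting. On a random long cycle, we explain every message by a few nearby vertices of the cycle. The explanations available to any one node leave two distant gaps in the cycle, and these gaps let us explain that node's own messages in the same way.

**Contributions.** In the statements below, m bounds the number of input facts and ε > 0 is fixed. Protocols and their costs are defined in Section 3.

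1. Every randomized monotonic protocol for pair connectivity has load Ω(m/log² m) or total communication above m^{2−ε}. This holds even if all inputs are subsets of one known instance of degree at most m^ε (Theorem 1).
2. The bound applies to monotonic, inflationary transducer networks. It also applies when messages carry monotonic aggregates of unlimited precision (Propositions 1 and 2).
3. On subsets of a known instance, the two alternatives are optimal up to factors O(log² m) and O(m^ε), respectively (Proposition 4).
4. Non-monotonic protocols achieve load O((m/p) log m) on p ≤ m^{1−ε} nodes. For p ≤ √m, only their first round needs to be non-monotonic (Proposition 5).
5. The lower bound extends to odd-cycle detection and, for infinitely many m, to the pair query of every infinite path language. Finite languages admit efficient monotonic protocols on inputs of small degree (Corollary 2 and Theorem 2).

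**Applications.** An optimizer may prefer a monotonic plan because it can be pipelined. Our results show that, for a basic recursive query, this preference can cost a factor Ω(p/log³ m) in load. Better hashing, replication, or extra rounds cannot recover the loss.

**Organization.** Section 2 fixes notation and Section 3 defines the model. Section 4 constructs the hard instances, and Section 5 analyzes protocols on them. Section 6 derives the main results. Related work and conclusions follow.

## 2 Preliminaries

### 2.1 Basic Database Notation

An *instance* is a finite set of facts. Its *degree* is the largest number of facts in which one constant occurs. A Datalog program is *connected* if the atoms of each rule body are linked through shared variables. Logarithms are binary unless written ln.

**Example 1.** The *pair connectivity* query, LINK, takes binary relations E and T. It returns the pairs of T whose endpoints are joined by a nonempty undirected walk in E:

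$$
\begin{aligned}
&C(u,v)\leftarrow E(u,v). && C(u,w)\leftarrow C(u,v),E(v,w).\\
&C(u,v)\leftarrow E(v,u). && C(u,w)\leftarrow C(u,v),E(w,v).\\
&Q(u,v)\leftarrow T(u,v),C(u,v).
\end{aligned}
$$

The program is positive, linear and connected. Every body atom contains v, so hashing on v evaluates it without broadcasting or snapshots.

### 2.2 Sunflowers

Let X contain each element of a finite set independently with probability 1/2. For a family 𝒫 of nonempty subsets, put

$$\mu=\sum_{A\in\mathcal P}2^{-|A|},\qquad \bar\Delta=\sum_{A,A'\in\mathcal P:\ A\cap A'\ne\emptyset}2^{-|A\cup A'|}.$$

The second sum is over ordered pairs and includes A = A′. Janson's inequality states that X contains no member of 𝒫 with probability at most $\exp(-\mu^2/(2\bar\Delta))$ (Janson et al. 2000, Theorem 2.14).

The following is a version of Rossman's (2014) quasi-sunflower lemma. We prove it to fix the constants.

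**Lemma 1.** *Let j ≥ 1 and k ≥ 2j. Let ℱ be a family of more than $k^j$ sets of size j, and write $\mathcal F_Z=\{U\in\mathcal F:Z\subseteq U\}$. There is a set Z with |Z| < j and $\mathcal F_Z\neq\emptyset$ such that*

$$\Pr[\text{no member of }\mathcal F_Z\text{ is contained in }X\mid Z\subseteq X]\le \exp(-k/(8j)).$$

*Proof.* Choose Z maximal under inclusion subject to $|\mathcal F_Z|>k^{j-|Z|}$. The empty set qualifies, and no set of size at least j does. Put q = j − |Z| and $\mathcal P=\{U\setminus Z:U\in\mathcal F_Z\}$, so that $\mu=|\mathcal P|2^{-q}$. By maximality, a nonempty set B lies in at most $k^{-|B|}|\mathcal P|$ members of 𝒫. Hence

$$\bar\Delta\le\sum_{A\in\mathcal P}\ \sum_{\emptyset\ne B\subseteq A}k^{-|B|}|\mathcal P|\,2^{-2q+|B|}=\mu^2\big((1+2/k)^q-1\big)\le 4j\mu^2/k.$$

Janson's inequality gives the claim. ∎

## 3 Monotonic Computation in bsp

### 3.1 Protocols

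We use a model more permissive than transducer networks, so that the lower bound does not depend on a language or an addressing scheme.

**Definition 1.** A *protocol* has nodes 1, …, p and a sink 0. It specifies a set $D_i$ of facts for each node i, called its *placement*. On input I, node i starts with $K_i^0=I\cap D_i$.

In round t ≥ 1, node i sends to each j ∈ {0, …, p} a finite set of messages $f^t_{ij}(K_i^0,\dots,K_i^{t-1})$. The set $K_j^t$ consists of $K_j^{t-1}$ and the messages sent to j in round t. The protocol *accepts* if the sink ever receives a message.

The protocol is *monotonic* if every $f^t_{ij}$ is monotone under inclusion in each argument.

Messages are arbitrary objects of any length. The functions need not be generic or computable, the sets $D_i$ may overlap, and the number of rounds is unrestricted.

**Definition 2.** The *load of node i* is $|\bigcup_t K_i^t|$. The *load* of a run is the maximum of this quantity over nodes 1, …, p, and its *volume* is the sum.

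A *randomized protocol* is a distribution over protocols that does not depend on the input. It is monotonic if all these protocols are. It *decides* a query 𝒬 on a class of instances *with load L and volume S* if, for each I in the class, the following hold together with probability at least 2/3:

- the protocol accepts exactly when 𝒬(I) ≠ ∅;
- its load is at most L and its volume is at most S.

A message is charged to its receiver once, however often it arrives. Duplicate elimination, as in semi-naive evaluation, is thus free.

### 3.2 Transducer Networks

In the networks of Interlandi and Tanca, every node evaluates a fixed collection of queries in each round. These read the node's database fragment, its memory, its incoming facts, and the relations `Id`, `All` and `Time`. They produce memory updates, outputs and outgoing facts. An outgoing fact is either broadcast or routed by hashing its key attributes. A network is *monotonic* if all its queries are, and *inflationary* if it never deletes from memory.

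**Proposition 1.** *Fix a monotonic, inflationary network in a bsp system, its hash functions, and a placement. There is a monotonic protocol that accepts exactly when the network's output is nonempty. The load of each node is the size of its fragment plus the number of facts delivered to it, counted once per round. If the network reads incoming facts only through their accumulated union, each fact needs to be counted only once.*

*Proof.* Tag each outgoing fact with its round. By induction on rounds, a node's memory is a monotone function of its fragment and of the tagged facts it has received. So are its outputs and outgoing facts. The destinations of a fact do not depend on the input, and neither do `Id`, `All` and `Time`. Send the outputs to the sink. If only accumulated unions are read, the sets $K_i^t$ already supply them, so the tags can be omitted. ∎

The same proof allows arbitrary built-in predicates, including order and arithmetic. It also allows the run to be stopped after any prescribed round.

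### 3.3 Protocols with Aggregates

Systems with monotonic aggregation transmit the current value of a count or a maximum instead of the underlying facts. To capture this, let a *valued protocol* send finitely many key–value pairs in each round, with real values. An absent key has value −∞. For each round, sender, receiver and key, the value must be a non-decreasing function of the sender's input and of the values it received earlier. Each transmitted pair costs one unit. Minima are covered by changing signs.

**Proposition 2.** *On the subsets of a fixed finite instance, every valued protocol is simulated by a monotonic protocol with the same load and volume.*

*Proof.* Over all these inputs, only finitely many values $x_1>\dots>x_k$ are transmitted in round t. Replace that round by k rounds. In the ℓ-th of them, node i sends the message (t, i, key) to the intended receiver if the corresponding value is at least $x_\ell$.

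The receiver recovers the value as the largest $x_\ell$ for which the message was present after the ℓ-th of these rounds. This is a non-decreasing function of its history, so the new sending functions are monotone. Each pair produces one distinct message. ∎

## 4 The Hard Instances

Fix an integer s ≥ 2. Let d be a large integer and let r be any integer with

$$24s^2\lceil\log d\rceil\le r\le 48s^2\lceil\log d\rceil. \tag{1}$$

In Sections 4 and 5, asymptotic notation refers to d → ∞ with s fixed.

### 4.1 Cycles and Colourings

The vertex set is $V=\mathbb Z_r\times[d]^s$, of size $n=rd^s$. The first component of a vertex is its *level*. For $z\in[d]^{\mathbb Z_r}$, put

$$v_a(z)=(a,z_a,z_{a+1},\dots,z_{a+s-1}),\qquad V_z=\{v_a(z):a\in\mathbb Z_r\}.$$

For 0 ≤ a ≤ r − 2, *layer a* consists of all facts $E(v_a(z),v_{a+1}(z))$. Layer r − 1 consists of all facts $T(v_0(z),v_{r-1}(z))$. The *host* **H** is the union of the layers. It has $M=rd^{s+1}$ facts and degree 2d. Distances between levels, and between layers, are cyclic.

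We use two kinds of subsets of **H**:

- The *positive instance* $P_z$ contains the r facts determined by z. It is an E-path whose ends form a T-pair, so LINK($P_z$) ≠ ∅.
- For a colouring c : V → {0,1}, the *negative instance* $N_c$ contains the E-facts with equally coloured ends and the T-facts with differently coloured ends. Colour is constant along E-walks, so LINK($N_c$) = ∅.

Both z and c will be uniformly random. Note that $N_c=N_{1-c}$.

For a layer e ∈ {0, …, r − 1}, let $\chi_e$ give colour 0 to levels 0, …, e and colour 1 to the other levels. Then $N_{\chi_e}$ is exactly **H** without layer e. For U ⊆ V define

$$[U,e]=\{c:\ c|_U=\chi_e|_U\ \text{ or }\ c|_U=(1-\chi_e)|_U\}.$$

Call a set of colourings *symmetric* if it is closed under c ↦ 1 − c. A symmetric set has the same probability conditioned on [U,e] as conditioned on $c|_U=\chi_e|_U$.

### 4.2 Narrow Sets

**Definition 3.** A set U is *aligned* if $U\subseteq V_z$ for some z. Its *weight* w(U) is the size of the union of the windows {a, …, a + s − 1} over the levels a of its vertices. An aligned set is *narrow* if w(U) < 2s.

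The condition $U\subseteq V_z$ fixes exactly the coordinates of z in these windows. For aligned U we therefore have

$$\Pr_z[U\subseteq V_z]=d^{-w(U)}\le d^{-|U|}. \tag{2}$$

Any two levels of a narrow set are at distance less than s, since otherwise their windows would be disjoint. As r ≥ 4s, the shortest arc containing the levels of a nonempty narrow set has the form a, …, a + ℓ with ℓ < s. Its weight satisfies

$$w(U)=s+\ell\ge s+|U|-1. \tag{3}$$

In particular, |U| ≤ s. The *span* of U is the set of layers a, …, a + ℓ − 1. Sets with at most one vertex have empty span. Passing to a subset can only shrink the span, and no span contains two layers at distance s or more.

**Lemma 2.** *If U is narrow and the layers e, e′ lie outside its span, then [Z,e] = [Z,e′] for every Z ⊆ U.*

*Proof.* The function $\chi_e+\chi_{e'}$ mod 2 depends only on the level. It can change between consecutive levels only across layers e and e′. It is therefore constant on U. ∎

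## 5 From Messages to Witnesses

Put

$$S=d^{2s-1},\qquad \Gamma=2^{r+3}S,\qquad \kappa=8\ln(48r\Gamma n),\qquad L=\frac{M}{512s^5\kappa^2}. \tag{4}$$

By (1), κ = O(log d).

Throughout this section, fix a deterministic monotonic protocol. Let Y* be the set of colourings c for which, on $N_c$, the protocol does not accept and has load at most L and volume at most S. We assume that Pr[Y*] ≥ 1/3, and we show that the protocol accepts almost no positive instance.

A *channel* is a pair g = (i, φ), where i ≥ 1 is a node and φ is an input fact or a message. It has *fired by round t* if $\varphi\in K_i^t$. Let $F_g^t$ be the set of colourings c for which this happens on $N_c$. This set is symmetric and grows with t. Put

$$\alpha_g=\Pr\Big[Y^*\cap\bigcup_t F_g^t\Big].$$

By linearity of expectation,

$$\sum_g\alpha_g\le S,\qquad \sum_{g\text{ at node }i}\alpha_g\le L\quad\text{for every }i. \tag{5}$$

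Call g *relevant* if $\alpha_g\ge2^{-r-3}$. There are at most Γ relevant channels.

### 5.1 Forcing

We first discard a few colourings, so that an implication which almost always holds becomes one which always holds. Let

$$\delta_j=\frac{1}{24r\Gamma(2n)^j}.$$

**Lemma 3.** *There are symmetric sets $Y^*\supseteq Y_0\supseteq Y_1\supseteq\cdots$ whose intersection Y has probability at least 1/4, with the following property. For every round t, relevant channel g, layer e, and set U ⊆ V with |U| ≤ r, the number*

$$\Pr\big[Y_t\setminus F_g^t\ \big|\ [U,e]\big]$$

*is either zero or greater than $\delta_{|U|}$.*

*Proof.* Start with Y′ = Y* and process t = 0, 1, 2, … in order. While some such triple (g, U, e) satisfies

$$0<\Pr\big[Y'\setminus F_g^t\mid[U,e]\big]\le\delta_{|U|},$$

delete $[U,e]\setminus F_g^t$ from Y′. When no such triple remains, set $Y_t=Y'$. Every deleted set is symmetric.

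Once a triple has been used, its probability is zero. It stays zero in all later stages, because Y′ shrinks and $F_g^t$ grows. Each triple is therefore used at most once in the entire process. The total probability deleted is at most $\sum_j\Gamma r n^j\delta_j\le 1/12$. ∎

The loss in Lemma 3 does not depend on the number of rounds. This is why the final bound does not depend on it either.

**Definition 4.** The pair (U,e) *forces* g *at time t* if $Y_t\cap[U,e]\subseteq F_g^t$. A set U with |U| ≤ r is a *witness for* (g,e) if:

1. for some t, it is an inclusion-minimal set such that (U,e) forces g at time t; and
2. $\alpha_g\ge 2^{-|U|-3}$.

Forcing is preserved when U grows or t increases. Every channel with a witness is relevant.

**Lemma 4.** *For each g, e and 0 ≤ j ≤ r, the number of witnesses of size j for (g,e) is at most $(\kappa j^2)^j$, where 0⁰ = 1. It is also at most $8\alpha_g(2\kappa j^2)^j$.*

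*Proof.* The first bound is clear for j = 0. Suppose it fails for some j ≥ 1. Apply Lemma 1 to the family ℱ of these witnesses, with k = κj² and $X=\{v:c(v)=\chi_e(v)\}$. We obtain a set Z with |Z| < j and failure probability at most

$$\exp(-\kappa j/8)=(48r\Gamma n)^{-j}\le\delta_j\le\delta_{|Z|}.$$

For each $U\in\mathcal F_Z$, choose a time at which U is a minimal forcing set. Let t be the largest chosen time, attained by $U_0$. Every member of $\mathcal F_Z$ forces g at time t. So for a colouring in $Y_t\setminus F_g^t$, no member of $\mathcal F_Z$ is contained in X. Hence

$$\Pr\big[Y_t\setminus F_g^t\mid[Z,e]\big]\le\delta_{|Z|}.$$

By Lemma 3 this probability is zero. Thus (Z,e) forces g at time t, contradicting the minimality of $U_0$.

The second bound follows because there is no witness of size j unless $2^{j+3}\alpha_g\ge1$. ∎

### 5.2 Typical Cycles

A *link of node i* is a narrow set U with |U| ≥ 2 that is a witness for some (g,f), where g is a channel at i and the layer f lies outside the span of U. Given z, node i *covers* a layer if that layer lies in the span of a link of i contained in $V_z$.

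**Definition 5.** A sequence z is *typical* if it satisfies the following conditions.

- **T1.** For all $U\subseteq V_z$ and all layers e, Pr[Y | [U,e]] ≥ 1/8.
- **T2.** Whenever $U,U'\subseteq V_z$ are witnesses for (g,e) and (g,e′) respectively, for the same channel g, the set U ∪ U′ is narrow.
- **T3.** Every node leaves uncovered two layers at distance at least s.

**Lemma 5.** *A random z is typical with probability 1 − o(1), uniformly over the protocols considered in this section.*

*Proof.* We bound the probability that each condition fails.

*Condition T1.* Write the indicator function of Y in the Fourier basis as

$$\sum_{B\subseteq V}\hat y(B)(-1)^{\sum_{v\in B}c(v)}.$$

Here $\hat y(\emptyset)\ge1/4$ and $\sum_B\hat y(B)^2\le1$. Put $\beta(z)=\sum_{\emptyset\ne B\subseteq V_z}|\hat y(B)|$.

When we condition on the colours of a set $U\subseteq V_z$, all terms with B ⊄ U average to zero. Therefore Pr[Y | [U,e]] ≥ 1/4 − β(z). By Cauchy–Schwarz and $|V_z|=r$,

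$$\beta(z)^2\le(1+1/r)^r\sum_{\emptyset\ne B\subseteq V_z}r^{|B|}\hat y(B)^2.$$

For d ≥ r, inequality (2) gives $\mathbb E[\beta(z)^2]\le3r/d$. So β(z) > 1/8 has probability at most 192r/d = o(1).

*Condition T2.* Let λ = 2κr² = O(log³ d). Fix g, e, e′ and sizes j, j′, and put k = max(j, j′). By Lemma 4 there are at most $8\alpha_g\lambda^{2k}$ pairs of witnesses with these sizes. By (2), a union of such a pair that is not narrow lies in $V_z$ with probability at most $d^{-\max(2s,k)}$.

For d ≥ λ² we have $\lambda^{2k}d^{-\max(2s,k)}\le\lambda^{4s}d^{-2s}$. Summing and using (5), the failure probability is at most

$$8S\,r^2(r+1)^2\lambda^{4s}d^{-2s}=\frac{(\log d)^{O(1)}}{d}=o(1).$$

*Condition T3.* Fix a node i. The span of a link misses layer 0 or layer ⌊r/2⌋. By Lemma 2, every link of i is therefore a witness for (g,0) or for (g,⌊r/2⌋), with g at i. Lemma 4 and (5) show that i has at most $16L(2\kappa s^2)^j$ links of size j, for 2 ≤ j ≤ s.

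By (2) and (3), for large d the expected number of these links inside $V_z$ is at most

$$\sum_{j=2}^s16L(2\kappa s^2)^jd^{-(s+j-1)}\le\frac{128s^4\kappa^2L}{d^{s+1}}=\frac{r}{4s}.$$

Each link spans fewer than s layers, so i covers at most r/4 layers in expectation. Consequently there are at least r/2 layers that are each covered with probability at most 1/2.

Among them, choose layers greedily at pairwise distance at least 3s. Each choice eliminates fewer than 6s layers. By (1), we can choose q = 2s⌈log d⌉ of them.

Whether i covers layer e depends only on the coordinates $z_{e-s},\dots,z_{e+2s-1}$. The q covering events are therefore independent. The probability that fewer than two of the chosen layers are uncovered is at most $q2^{-(q-1)}\le2qd^{-2s}$.

A node without links covers nothing. A node with a link has a channel with $\alpha_g\ge2^{-s-3}$, so by (5) there are at most $2^{s+3}S$ such nodes. Thus T3 fails with probability at most $2^{s+4}q/d=o(1)$. ∎

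### 5.3 From Witnesses to Rejection

**Proposition 3.** *With the parameters (1) and (4), a deterministic monotonic protocol with Pr[Y\*] ≥ 1/3 accepts only an o(1) fraction of the instances $P_z$.*

*Proof.* By Lemma 5, it suffices to show that $P_z$ is not accepted when z is typical. Fix such a z.

Say that a channel g is *certified at time t* if there are a narrow $U\subseteq V_z$ and a layer f outside its span such that U is a witness for (g,f) and (U,f) forces g at time t. A certified channel remains certified at later times. We establish two facts.

**(A)** *If $(V_z,e)$ and $(V_z,e')$ both force g at time t, and e, e′ are at distance at least s, then g is certified at time t.*

Choose minimal $U,U'\subseteq V_z$ such that (U,e) and (U′,e′) force g at time t. By T1,

$$\alpha_g\ge\Pr\big[Y\cap[U,e]\big]\ge2^{-|U|-3}.$$

So U is a witness for (g,e), and likewise U′ is a witness for (g,e′). By T2 their union is narrow. Its span misses e or e′. In the first case (U,e) certifies g, and in the second (U′,e′) does.

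**(B)** *Suppose that, for every t′ < t, each channel that has fired by round t′ on $P_z$ is certified at time t′. Let e be a layer not covered by node i, and let $c\in Y_t\cap[V_z,e]$. Then every message that i sends in round t on $P_z$ is also sent in round t on $N_c$, to the same receiver.*

Take t′ < t and a member ψ of $K_i^{t'}$ in the run on $P_z$. Let (U,f) certify (i,ψ) at time t′. Either U has at most one vertex, or it is a link of i. In both cases e lies outside its span.

By Lemma 2, $[U,f]=[U,e]\supseteq[V_z,e]$. Also $Y_t\subseteq Y_{t'}$. Hence ψ belongs to $K_i^{t'}$ in the run on $N_c$. The history of i on $N_c$ thus contains its history on $P_z$, round by round. Monotonicity gives (B).

We now show by induction on t that every channel that has fired by round t on $P_z$ is certified at time t.

For t = 0, the channel carries a fact of $P_z$, say in layer b. If e ≠ b, this fact belongs to $N_c$ for every $c\in[V_z,e]$, and it is placed at the same node. So $(V_z,e)$ forces the channel at time 0. Apply (A) to two such layers at distance at least s.

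For t > 0, it suffices to consider a channel whose message is sent in round t by some node i. Condition T3 provides two layers e, e′ at distance at least s that i does not cover. By (B), both $(V_z,e)$ and $(V_z,e')$ force the channel at time t. Now apply (A).

Finally, suppose that some node i sends a message to the sink in round t on $P_z$. Choose a layer e that i does not cover. By T1 there is a colouring $c\in Y\cap[V_z,e]$. By (B), the protocol accepts $N_c$. This contradicts c ∈ Y*. ∎

## 6 The Cost of CALM in bsp Systems

### 6.1 The Lower Bound

We can now prove the main result (Contribution 1).

**Theorem 1.** *For every ε ∈ (0,1) there is γ > 0 such that the following holds for all sufficiently large m. There is an instance **H** with at most m facts and degree at most $m^\varepsilon$ such that no randomized monotonic protocol decides LINK on the subsets of **H** with load $\gamma m/\log^2m$ and volume $m^{2-\varepsilon}$. The numbers of nodes and rounds are unrestricted.*

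*Proof.* Choose s with 3/(s+1) < ε, and take r = 24s²⌈log d⌉ + 1. Let d be the largest integer for which $M=rd^{s+1}\le m$. For large m we have M ≥ m/2 and $d=m^{1/(s+1)-o(1)}$. The degree 2d is therefore at most $m^\varepsilon$. For a suitable γ > 0, the parameters (4) satisfy

$$S=m^{2-3/(s+1)-o(1)}\ge m^{2-\varepsilon},\qquad L\ge\gamma m/\log^2m.$$

Suppose a protocol as in the statement exists. Its success probabilities on a random $N_c$ and on a random $P_z$ sum to at least 4/3. Fix its random choices so that this remains true. Both probabilities are then at least 1/3. So Pr[Y*] ≥ 1/3 and at least a third of the instances $P_z$ are accepted, contradicting Proposition 3. ∎

**Corollary 1.** *On p nodes, a randomized monotonic protocol deciding LINK on these inputs needs load at least*

$$\min\{\gamma m/\log^2m,\ m^{2-\varepsilon}/p\}.$$

*For $p\le m^{1-\varepsilon}$, this is Ω(m/log² m).*

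*Proof.* The volume is at most p times the load. ∎

By Propositions 1 and 2, both statements apply to monotonic, inflationary transducer networks and to valued protocols (Contribution 2).

**Remark.** The proof uses the cost bounds only on negative instances. Stopping as soon as an answer is found therefore does not help.

### 6.2 Monotonic Upper Bounds

Theorem 1 holds even for protocols designed for **H**. For such protocols it is nearly tight (Contribution 3).

**Proposition 4.** *For every instance **H** with at most m facts and every p ≤ m², a deterministic monotonic protocol on p nodes decides LINK on the subsets of **H** with load O(min{m, m²/p}) and volume O(m²).*

*Proof.* Placing all facts on one node gives load and volume at most m.

For the other bound, ground the rules of Example 1 over the at most 2m constants of **H**. Keep the ground rules whose E-atom or T-atom belongs to **H**. There are O(m²) of them. Divide them evenly among the nodes. Place each input fact, and send each derived fact, wherever a rule has it in its body. Send the Q-facts to the sink. Each rule has at most two body atoms, so each node has load O(m²/p). ∎

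### 6.3 Computation with One Snapshot

We use two published results on massively parallel computation. In that model, a machine receives in each round at most as many words as it can store. For every fixed δ > 0, with local space $O(m^\delta)$ and total space O(m):

- the connected components of a graph with Θ(m) vertices and O(m) edges can be labelled deterministically in O(log m) rounds (Coy and Czumaj 2022, who prove a sharper bound);
- sorting, prefix sums and predecessor computation on O(m) words take O(1) rounds (Goodrich et al. 2011; see also Lemma 2.1 of Coy and Czumaj).

**Proposition 5.** *Fix ε > 0 and let $p\le m^{1-\varepsilon}$. A randomized protocol on p nodes decides LINK on all instances with at most m facts and O(log m)-bit constants. It has load O((m/p) log m), and uses O(log m) rounds and O(log m)-bit messages. If p ≤ √m, its sending functions can be chosen monotone in every round except the first.*

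*Proof.* Place each fact on a uniformly random node. By Chernoff's bound, with probability 1 − o(1) every node receives O(m/p) facts.

Label the components of E on the constants of the input, padding with isolated vertices if necessary. Attach the labels to both ends of each T-fact by sorting and predecessor computation. Accept if some T-fact has equal labels. A loop T(u,u) counts only if u occurs in E, which is checked in the same way.

Take δ = ε and divide the machines evenly among the p nodes. Each node then receives O(m/p) words per round. Tagging each word with its round, sender and position makes the messages distinct. This proves the first claim.

For the second claim we use counted seals, as in Section 6.2.3 of Interlandi and Tanca. In each round, every node numbers the messages it sends to each node, itself included. It adds a seal stating the round, the sender and the number of messages. In an additional first round, every node sends its fragment to itself in this form.

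A *complete transcript* consists of one seal for each earlier round and each sender, together with one message for each number that the seal announces. From the second round on, let a node send the union, over all complete transcripts contained in what it has received, of what the algorithm would send on that transcript. Transcripts that cannot occur contribute nothing.

This sending function is monotone. In an actual run there is exactly one complete transcript, so the algorithm is simulated correctly. The seals add p ≤ m/p messages per node and round. ∎

**Discussion.** For p ≤ √m, Corollary 1 and Proposition 5 differ by a factor Ω(p/log³ m), and the entire difference comes from one snapshot of the input (Contribution 4).

This also marks the scope of Theorem 1. It requires monotonicity in a node's own input, as in the specifications that Interlandi and Tanca construct and in operators that consume an unsealed stream. Their formal definition of coordination-freedom is more liberal, since it does not charge for negation on a stored local fragment. We do not claim the lower bound for every specification meeting that definition.

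### 6.4 Other Connected Queries

**Corollary 2.** *Theorem 1 also holds for deciding whether an undirected graph has an odd cycle.*

*Proof.* In the proof of Theorem 1, r is odd. Regard every fact as an undirected edge. Then $P_z$ is an odd cycle, while v ↦ c(v) + level(v) mod 2 properly two-colours $N_c$, with levels taken in {0, …, r − 1}. Proposition 3 applies unchanged. ∎

For a language W over a finite alphabet of edge labels, let LINK$_W$ return the pairs T(u,v) for which some directed walk from u to v spells a word of W. These queries include every chain Datalog program followed by a join with T.

**Theorem 2.** *Let W be a language.*

1. *If W is infinite, then for every ε ∈ (0,1) the conclusion of Theorem 1 holds for LINK$_W$ for infinitely many m.*
2. *If all words of W have length at most k, where k ≥ 1, then for p ≤ m a randomized monotonic protocol on p nodes decides LINK$_W$ with load $O(\Delta^k(m/p+\log m))$ on instances with at most m facts and degree at most Δ.*

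*Proof.* For the first part, choose s as in Theorem 1 and take a long word of W. Let r be its length plus one, and let $d=2^{\lfloor r/(24s^2)\rfloor}$, so that (1) holds. Label layers 0, …, r − 2 with the letters of the word. Every $P_z$ is still positive and every $N_c$ is still negative. The proof of Theorem 1 applies with m = M.

For the second part, hash the constants independently and uniformly to nodes by a function h. Place an edge from u to v at h(u), and place T(u,v) at h(v). Represent a walk from u to v with label x by the message (x,u,v), sent to h(v). Starting from single edges, extend these walks up to length k. Node h(v) then tests each fact T(u,v) against W, treating u = v as a walk with empty label.

This protocol is monotonic, and each constant is the address of O(Δᵏ) facts and messages. By Chernoff's bound, with probability at least 2/3 every node is assigned O(m/p + log m) constants. ∎

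**Remark.** Recursion alone does not cause the lower bound. For reachability from a given source, hashing on vertices and passing a unary "reached" fact along edges is monotonic, and has load O(Δ(m/p + log m)).

## 7 Comparison with Other Work

Ameloot et al. (2013) proved CALM for asynchronous transducer networks, and Interlandi and Tanca (2018) studied it for synchronous hashing networks. Hellerstein (2026) extends it to general input–output specifications. These works characterize when coordination can be avoided. They do not bound the load of a monotonic execution.

The study of load in parallel query processing goes back to Koutris and Suciu (2011). Beame et al. (2013) prove round lower bounds, including one for connected components, for algorithms restricted to tuple-based messages and routing. Koutris et al. (2016) bound the load of constant-round algorithms that list all answers to a join. Afrati et al. (2011) compare the data volume of recursive evaluation strategies. Theorem 1 assumes monotonicity instead of a limit on rounds or encodings, and it concerns a one-bit answer. We know of no earlier nearly linear load bound of this kind for a Datalog query.

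Our proof builds on the approximation method of Razborov (1985) and Alon and Boppana (1987). Closure under probabilistic sunflowers comes from Rossman (2014); see also Cavalar et al. (2022). Discarding a small set of inputs for each gate is also the approach of Garg et al. (2018). Lower bounds for real-valued monotone gates were proved by Pudlák (1997), and for certain gates of unbounded fan-in by Jukna (1999). Afrati et al. (1995) used monotone circuits to show that some monotonic queries lie outside Datalog.

Size bounds for binary gates do not yield our load bound, because simulating one node may take exponentially many gates in its load. In the other direction, a circuit is a protocol with one node per gate. Corollary 2 therefore shows that odd-cycle detection on the subgraphs of a fixed graph with at most m edges needs more than $m^{2-\varepsilon}$ wires, even with arbitrary monotone gates of fan-in γm/log² m. The classical triangle bound gives $m^{3/2}/\mathrm{polylog}\,m$ for binary gates on the complete graph. The step that handles large gates is the two-gap argument, namely condition T3 together with Proposition 3.

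The host is a sliding-window graph of the kind studied by Praeger and Xu (1989). Similar constructions give conditional lower bounds for cycle problems (Lincoln et al. 2018) and lower bounds for semiring circuits (Fan et al. 2024). Proposition 5 assembles known algorithms. Its observation that exact counts can stand in for negation is related to Berkowitz's (1982) theorem on slice functions.

## 8 Conclusions

A connected Datalog query can have a coordination-free specification and an efficient parallel algorithm, and still have no efficient monotonic plan. For pair connectivity on at most $m^{1-\varepsilon}$ nodes, monotonic evaluation reduces the load by at most O(log² m), even with monotonic aggregates.

Two questions remain. The first is whether the factor log² m can be removed; our bound says nothing new when p = O(log² m). The second is whether Theorem 2 extends to a classification of all connected Datalog queries by their monotonic load.
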